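\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{mathrsfs}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On Tests for Poisson Processes with a Cusp or a Jump. A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dachian, Kutoyants and Yang found the thresholds and the limit power functions
of four one-sided tests for the location of a cusp or a jump in the intensity
of a Poisson process. We give a short self-contained proof of their result,
including the weak convergence of the likelihood ratio under local
alternatives. Both singularities are treated by one argument, based on second
moments of the log-likelihood under the null hypothesis.
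\end{abstract}

\section{Introduction}

This note is concerned with the second part \cite{DKY} of the study of
hypothesis testing for inhomogeneous Poisson processes by Dachian, Kutoyants
and Yang. (The first part \cite{DKYR} treats smooth intensities.) One observes
$n$ independent copies of a Poisson process whose intensity has a cusp or a
jump at a location determined by $\vartheta$, and tests
$\vartheta=\vartheta_1$ against $\vartheta>\vartheta_1$. The main result of
\cite{DKY} (Propositions 1--5 and Sections 4.2--4.4 there) identifies the weak
limit of the normalized likelihood ratio $Z_n$ under local alternatives, and
gives the thresholds and limit powers of the general likelihood ratio test
(GLRT), the Wald test (WT) and two Bayes tests (BT1 and BT2). Our aim is a
simpler proof of this result, which is restated in Theorems~\ref{T1}
and~\ref{T2} below.

The proof in \cite{DKY} follows the method of Ibragimov and Khasminskii. It
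starts from the finite-dimensional distributions and two Hellinger-type
estimates under the moving alternative, adapted from \cite{Da03,Kut84,Kut98}.
Tightness, the tails of $Z_n$ and the Bayes statistics are then handled by
\cite[Theorems 1.10.1 and 1.10.2]{IH81} and, for the jump, by the argument of
\cite[Section 5.4.3]{Kut84}, which controls the Skorokhod modulus of
continuity.

We use none of these results. We work under the null hypothesis only, and with
$\ln Z_n$ instead of $Z_n^{1/2}$. A variance bound then gives a single pathwise
envelope for $Z_n$, which disposes of the tails for all four tests at once. In
the cusp case, every estimate needed is read off one integral. In the jump
case, $Z_n$ is its own limit up to a deterministic time change and a factor
tending to one, so neither finite-dimensional distributions nor a tightness
criterion are needed. The powers follow by a change of measure. We also prove
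two facts taken for granted in \cite{DKY}: the limit process has a unique
maximizer, and atoms of the limit laws cause no difficulty at the thresholds.
The Ibragimov--Khasminskii method yields convergence of moments of the
estimators as well; the tests do not need this, and we do not prove it.

The tools are classical. Cusp asymptotics go back to Prakasa Rao \cite{PR68},
and the decomposition \eqref{dec} below is used heuristically in the survey
\cite{DKKN}. The envelope is a form of the peeling device from M-estimation
(see \cite[Lemma 4.1]{KP90} and \cite[Section 3.2]{VW96}). The change of
measure is Le Cam's third lemma, used for the regular case in \cite{DKYR}. For
general results on the uniqueness and the law of the maximizer of a Gaussian
process, see \cite[Lemma 2.6]{KP90} and \cite{CCJN}. The closest recent work is
that of Amiri and Dachian \cite{AD26}, who observe that proofs for jump models
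can be simplified by passing to the weaker topology $M_1$. Their method still
requires Hellinger-type bounds and control of a modulus of continuity. Here the
original topology is kept.

\section{Preliminaries}

Let $X_1,\ldots,X_n$ be independent Poisson processes on $[0,\tau]$ with
intensity $\lambda(\vartheta,t)$, which is bounded and bounded away from zero
on $[\vartheta_1,b]\times[0,\tau]$. Their sum $N_n$ is a Poisson process of
intensity $n\lambda(\vartheta,\cdot)$. For a rate $\varphi_n\to0$, specified
later, put
$$
\vartheta_u=\vartheta_1+\varphi_nu,\quad
\lambda_u=\lambda(\vartheta_u,\cdot),\quad
\ell_u=\ln\frac{\lambda_u}{\lambda_0},\qquad
0\le u\le U_n=\frac{b-\vartheta_1}{\varphi_n}.
$$
(The symbol $\vartheta_1$ always denotes the null value, which corresponds to
$u=0$.) The normalized likelihood ratio is
$$
Z_n(u)=\frac{\mathrm d\Pb_{\vartheta_u}}{\mathrm d\Pb_{\vartheta_1}}
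=\exp\left\{\int_0^\tau\ell_u\dd N_n
-n\int_0^\tau(\lambda_u-\lambda_0)\dd t\right\}.
$$
As in \cite{DKY}, it is continued linearly to zero on $[U_n,U_n+1]$ and by zero
afterwards. The symbols $\Pb$ and $\Ex$ without index refer to the null
hypothesis. The positive constants $c,C$ do not depend on $n,u,v,T$, and $n$ is
always taken large enough.

Let $\mathscr D_0$ be the space of c\`adl\`ag functions on $\mathbb R_+$
vanishing at infinity, with the distance
$$
d(z_1,z_2)=\inf_\nu\Bigl[\sup_u|z_1(u)-z_2(\nu(u))|+\sup_u|\nu(u)-u|\Bigr],
$$
where $\nu$ runs over the increasing homeomorphisms of $\mathbb R_+$. Its
continuous elements, with the uniform distance, form the space $\mathscr C_0$.
For a nonzero $z\ge0$ in $\mathscr D_0$, put $\bar z(u)=\max\{z(u-),z(u)\}$,
with $\bar z(0)=z(0)$, and call $u$ a \textit{maximizer} of $z$ if
$\bar z(u)=\sup z$. Since $\bar z$ is upper semicontinuous, the maximizers form
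a nonempty compact set.

Let $p$ be a continuous positive prior density on $[\vartheta_1,b)$. Put
$p_n(u)=p(\vartheta_u)/p(\vartheta_1)$ for $u<U_n$ and $p_n(u)=0$ otherwise.
The statistics of the GLRT, WT, BT1 and BT2 are, respectively,
\begin{align*}
S_n^1&=\sup Z_n, & S_n^2&=\text{a maximizer of }Z_n,\\
S_n^3&=\frac{\int_0^\infty u\,p_n(u)Z_n(u)\dd u}
{\int_0^\infty p_n(u)Z_n(u)\dd u}, &
S_n^4&=\int_0^\infty p_n(u)Z_n(u)\dd u .
\end{align*}
Thus $\vartheta_1+\varphi_nS_n^2$ is the maximum likelihood estimator,
$\vartheta_1+\varphi_nS_n^3$ is the Bayes estimator, and $S_n^4$ is
proportional to the Neyman--Pearson statistic against the mixture
$\int\Pb_\theta\,p(\theta)\dd\theta$. Any choice of $S_n^2$ lies between the
smallest and the largest maximizer, so it suffices to treat these two. All the
statistics are then functions of $Z_n$.

Write $S^i(z)$ for the same expressions with $z$ in place of $Z_n$ and $1$ in
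place of $p_n$. Given a limit process $Z$ and $\varepsilon\in(0,1)$, the tests
are
\begin{equation}
\label{tests}
\psi_n^i=\1_{\{S_n^i>c_\varepsilon^i\}},\qquad\text{where}\quad
\Pb\{S^i(Z)>c_\varepsilon^i\}=\varepsilon .
\end{equation}
In \cite{DKY} the four thresholds are called $h_\varepsilon$, $g_\varepsilon$,
$k_\varepsilon$ and $m_\varepsilon$. The power is
$\beta(\psi_n,u_*)=\Ex_{\vartheta_{u_*}}\psi_n$, and
$\psi_n\in\mathcal K_\varepsilon$ means that $\beta(\psi_n,0)\to\varepsilon$.

Put $\mathrm d\pi_n=\mathrm dN_n-n\lambda_0\dd t$ and
$\|f\|_n^2=n\int_0^\tau f^2\lambda_0\dd t$. For bounded $f$ we have the
standard formulas
\begin{equation}
\label{poi}
\Ex\Bigl(\int f\dd\pi_n\Bigr)^2=\|f\|_n^2,\qquad
\Ex\, e^{\mathrm i\int f\dd\pi_n}
=\exp\Bigl\{n\int(e^{\mathrm if}-1-\mathrm if)\lambda_0\dd t\Bigr\}.
\end{equation}
On $[0,U_n]$ the log-likelihood splits into a centered and a deterministic
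part:
\begin{equation}
\label{dec}
\begin{gathered}
\ln Z_n(u)=M_n(u)-K_n(u),\\
M_n(u)=\int\ell_u\dd\pi_n,\qquad
K_n(u)=n\int(e^{\ell_u}-1-\ell_u)\lambda_0\dd t .
\end{gathered}
\end{equation}

In both models the limit has the form $Z(u)=\exp\{M(u)-c_0u^{2H}\}$ with
$c_0,H>0$. It is c\`adl\`ag, almost surely continuous at each fixed point, and
satisfies $\Ex Z(u)=1$. For such a process consider the following conditions.

\begin{itemize}
\item[\textbf{A}.] $\Ex\sup_{u\le T}|M_n(u)|\le CT^H$ for $T\le U_n$, and
$\Ex\sup_{u\le T}|M(u)|\le CT^H$ for all $T$.
\item[\textbf{B}.] $K_n(u)\ge cu^{2H}$ for $u\le U_n$.
\item[\textbf{C}.] The processes $Z_n$ (with their null laws) and $Z$ can be
defined on one probability space so that, for every $T$,
$$
\sup_{u\le T}|Z_n(u)-Z(\nu_n(u))|\longrightarrow0\quad\text{in probability},
$$
where the $\nu_n$ are nonrandom increasing homeomorphisms of $\mathbb R_+$ with
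$\sup_u|\nu_n(u)-u|\to0$.
\end{itemize}

\begin{proposition}
\label{P1}
Let \textbf{A}--\textbf{C} hold. Fix $u_*\ge0$ and put
$\mathrm d\Pb^*=Z(u_*)\dd\Pb$.
\begin{enumerate}
\item The law of $Z_n$ under $\Pb_{\vartheta_{u_*}}$ converges weakly in
$\mathscr D_0$ to the law of $Z$ under $\Pb^*$. If the processes are continuous
and $\nu_n(u)\equiv u$, it converges in $\mathscr C_0$.
\item If $Z$ has almost surely a unique maximizer and $\Pb\{S^i(Z)=k\}=0$, then
$\Pb_{\vartheta_{u_*}}\{S_n^i>k\}\to\Pb^*\{S^i(Z)>k\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the probability space of condition \textbf{C}.

\textit{The envelope.} Let $\xi_n=\sup_{u\le U_n}|M_n(u)|(1+u)^{-3H/2}$.
Applying \textbf{A} on each block $2^j\le1+u<2^{j+1}$, we get
$$
\Ex\,\xi_n\le C\sum_{j\ge0}2^{(j+1)H}2^{-3jH/2}\le C .
$$
By \textbf{B},
\begin{equation}
\label{env}
Z_n(u)\le\exp\bigl\{\xi_n(1+u)^{3H/2}-cu^{2H}\bigr\},\qquad u\le U_n,
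\end{equation}
and $Z$ has an envelope of the same form on $\mathbb R_+$. The $\xi_n$ are
bounded in probability, and $Z_n\le Z_n(U_n)$ on $[U_n,U_n+1]$. Hence
$\sup_{u\ge T}(1+u)^3Z_n(u)\to0$ in probability as $T\to\infty$, uniformly in
$n$, and likewise for $Z$. Together with \textbf{C} this gives
\begin{equation}
\label{delta}
\Delta_n=\sup_{u\ge0}\,(1+u)^3|Z_n(u)-Z(\nu_n(u))|\longrightarrow0
\quad\text{in probability}.
\end{equation}

\textit{Change of measure.} By \eqref{delta}, $Z_n(u_*)\to Z(u_*)$ in
probability. Both variables have mean one, so by dominated convergence
$$
\Ex|Z_n(u_*)-Z(u_*)|=2\,\Ex\bigl(Z(u_*)-Z_n(u_*)\bigr)^+\longrightarrow0 .
$$
Consequently, for uniformly bounded functionals such that $F_n(Z_n)\to F(Z)$ in
probability,
\begin{equation}
\label{lecam}
\Ex_{\vartheta_{u_*}}F_n(Z_n)=\Ex\bigl[Z_n(u_*)F_n(Z_n)\bigr]
\longrightarrow\Ex\bigl[Z(u_*)F(Z)\bigr].
\end{equation}
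By \eqref{delta} this applies to any bounded continuous $F_n=F$, which proves
the first assertion.

\textit{The statistics.} The second assertion follows from \eqref{lecam},
applied to indicators, once we show that
\begin{equation}
\label{stat}
S_n^i\longrightarrow S^i(Z)\quad\text{in probability},\qquad i=1,\ldots,4.
\end{equation}
Passing to subsequences, we may assume that $\Delta_n\to0$ almost surely and
argue pathwise. First, $|S_n^1-\sup Z|\le\Delta_n$. Next,
$\bar Z(\nu_n(S_n^2))\ge\sup Z-2\Delta_n$. Hence the sequence $S_n^2$ is
bounded and each of its limit points maximizes $Z$, so $S_n^2\to S^2(Z)$.

Finally, $p_n(u)Z_n(u)\to Z(u)$ at the continuity points of $Z$, and
$Z_n(u)\le\eta(1+u)^{-3}$ with a finite random $\eta$ not depending on $n$. On
$[0,U_n/2]$ we have $p_n\le C$, so dominated convergence applies to this part
of the integrals in $S_n^3$ and $S_n^4$. The remaining part is at most
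$$
\int_{U_n/2}^{U_n}(1+u)p_n(u)Z_n(u)\dd u
\le\frac{4\eta}{U_n^2}\int_0^{U_n}p_n(u)\dd u
=\frac{4\eta}{U_n^2\,\varphi_n\,p(\vartheta_1)}\longrightarrow0 .
$$
This proves \eqref{stat}.
\end{proof}

To check condition \textbf{A} we use Kolmogorov's chaining bound.

\begin{lemma}
\label{L1}
Let $Y$ be a continuous process on $[0,T]$ with $Y(0)=0$ and
$\Ex|Y(u)-Y(v)|^2\le L^2|u-v|^{2\alpha}$, where $\alpha>1/2$. Then
$\Ex\sup|Y|\le C_\alpha LT^\alpha$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into $2^j$ equal intervals and let $D_j$ be the largest absolute
increment of $Y$ over one of them. Then
$\Ex D_j^2\le2^jL^2(T2^{-j})^{2\alpha}$. Binary expansion of $u/T$ and
continuity give $|Y(u)|\le\sum_{j\ge0}D_j$. The mean of this sum is at most
$LT^\alpha\sum_{j\ge0}2^{j(1/2-\alpha)}$.
\end{proof}

\section{Cusp-type singularity}

In this section
$$
\lambda(\vartheta,t)=a|t-\vartheta|^\kappa+h(t),\qquad
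a\ne0,\quad 0<\kappa<\tfrac12,\quad 0<\vartheta_1<b\le\tau,
$$
where $h$ is positive, bounded, and continuous at
$\vartheta_1$.\footnote{Some regularity at $\vartheta_1$ is tacit in \cite{DKY}
and is necessary: $\varphi_n$ depends on the value $h(\vartheta_1)$, whereas
the law of the observations does not. We use only that
$h(\vartheta_1+\varphi_ns)\to h(\vartheta_1)$ in measure on bounded intervals.}
With $B$ the Beta function, put
$$
H=\kappa+\tfrac12,\qquad
\varphi_n=\bigl(n\Gamma_{\vartheta_1}^2\bigr)^{-\frac1{2H}},\qquad
\Gamma_{\vartheta_1}^2=\frac{2a^2B(\kappa+1,\kappa+1)}{h(\vartheta_1)}
\Bigl[\frac1{\cos\pi\kappa}-1\Bigr].
$$
Let $W^H$ be a two-sided fractional Brownian motion, that is, a continuous
centered Gaussian process with $W^H(0)=0$ and
$\Ex|W^H(u)-W^H(v)|^2=|u-v|^{2H}$. Define
\begin{align*}
Z(u)&=\exp\bigl\{W^H(u)-\tfrac12|u|^{2H}\bigr\},\\
Z(u,u_*)&=\exp\bigl\{W^H(u)-\tfrac12|u-u_*|^{2H}+\tfrac12u_*^{2H}\bigr\}.
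\end{align*}
The functionals $S^i$ are applied to the restrictions to $u\ge0$.

\begin{theorem}
\label{T1}
For every $u_*\ge0$, under $\Pb_{\vartheta_{u_*}}$ the process $Z_n$ converges
weakly in $\mathscr C_0$ to $Z(\cdot,u_*)$. The four tests \eqref{tests} belong
to $\mathcal K_\varepsilon$, and
\begin{equation}
\label{power}
\beta(\psi_n^i,u_*)\longrightarrow
\Pb\bigl\{S^i\bigl(Z(\cdot,u_*)\bigr)>c_\varepsilon^i\bigr\}.
\end{equation}
\end{theorem}

For the GLRT this is the formula of \cite{DKY}. Since $W^H$ has stationary
increments, $Z(\cdot,u_*)$ has the law of $Z(\cdot-u_*)/Z(-u_*)$. The other
three limits therefore take the forms given there:
\begin{equation}
\label{forms}
\begin{gathered}
\Pb\{\hat u_*>g_\varepsilon-u_*\},\qquad
\Pb\left\{\frac{\int_{-u_*}^\infty vZ(v)\dd v}{\int_{-u_*}^\infty Z(v)\dd v}
>k_\varepsilon-u_*\right\},\\
\Pb\left\{Z(-u_*)^{-1}\int_{-u_*}^\infty Z(v)\dd v>m_\varepsilon\right\},
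\end{gathered}
\end{equation}
where $\hat u_*$ maximizes $Z$ on $[-u_*,\infty)$.

We prove the theorem by checking the hypotheses of Proposition~\ref{P1}. The
statement about the size is the case $u_*=0$ of \eqref{power}.

\subsection{Weak convergence}

Let $J=\int_{\mathbb R}(|s-1|^\kappa-|s|^\kappa)^2\dd s$, which is finite
because $\kappa<1/2$. Away from the origin, the Fourier transform of
$|s|^\kappa$ is
$-2\Gamma(\kappa+1)\sin(\pi\kappa/2)\,|\omega|^{-\kappa-1}$. By Plancherel's
formula,
$$
J=\frac{2\Gamma(\kappa+1)^2\sin^2\frac{\pi\kappa}2}{\pi}
\int_{\mathbb R}\frac{|e^{\mathrm i\omega}-1|^2}{|\omega|^{2\kappa+2}}\dd\omega
=\frac{4\Gamma(\kappa+1)^2\sin^2\frac{\pi\kappa}2}
{\Gamma(2\kappa+2)\cos\pi\kappa}
=\frac{h(\vartheta_1)\Gamma_{\vartheta_1}^2}{a^2}.
$$
Thus the choice of $\varphi_n$ means that
$na^2\varphi_n^{2H}=h(\vartheta_1)/J$.

By the mean value theorem,
$\ell_u-\ell_v=(\lambda_u-\lambda_v)/\tilde\lambda$ with $\tilde\lambda(t)$
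between $\lambda_u(t)$ and $\lambda_v(t)$. The substitution
$t=\vartheta_1+\varphi_ns$ gives
$$
\|\ell_u-\ell_v\|_n^2=\frac1J
\int_{-\vartheta_1/\varphi_n}^{(\tau-\vartheta_1)/\varphi_n}
\bigl(|s-u|^\kappa-|s-v|^\kappa\bigr)^2w_n(s)\dd s,
$$
where $w_n(s)=h(\vartheta_1)\lambda_0(t)/\tilde\lambda(t)^2$. We have
$c\le w_n\le C$, and $w_n(s)\to1$ for fixed $u,v,s$. The same integral over
$\mathbb R$ with weight $1$ equals $J|u-v|^{2H}$. Therefore
\begin{equation}
\label{three}
\begin{gathered}
\|\ell_u-\ell_v\|_n^2\le C|u-v|^{2H},\qquad \|\ell_u\|_n^2\ge cu^{2H},\\
\|\ell_u-\ell_v\|_n^2\longrightarrow|u-v|^{2H}.
\end{gathered}
\end{equation}
For the lower bound, take $v=0$ and keep only $s\in[0,u]$.

The upper bound in \eqref{three}, formula \eqref{poi} and Lemma~\ref{L1} give
\textbf{A} for $M_n$, and the lemma also applies to $M=W^H$. The $\ell_u$ are
uniformly bounded, so $K_n(u)\ge c\|\ell_u\|_n^2$, and the lower bound gives
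\textbf{B}.

For \textbf{C}, fix $T$ and note that $|\ell_u|\le C(\varphi_nT)^\kappa\to0$
for $u\le T$. Hence $K_n(u)=(\frac12+o(1))\|\ell_u\|_n^2\to u^{2H}/2$. This
convergence is uniform on $[0,T]$, since the functions $u\mapsto\|\ell_u\|_n$
are equicontinuous by \eqref{three}. Similarly, for a fixed linear combination
$f=\sum a_j\ell_{u_j}$, the second expression in \eqref{poi} equals
$\exp\{-(\frac12+o(1))\|f\|_n^2\}$. By \eqref{three} and polarization,
$\|f\|_n^2$ tends to the variance of $\sum a_jW^H(u_j)$. So the
finite-dimensional distributions of $M_n$ converge to those of $W^H$.

Continuous processes which start at zero and satisfy
$\Ex|M_n(u)-M_n(v)|^2\le C|u-v|^{2H}$ with $2H>1$ are tight in $C[0,T]$
(Kolmogorov's criterion, \cite[Corollary 16.9]{Ka02}). Thus
$Z_n\Longrightarrow Z$ in $C(\mathbb R_+)$ with the topology of locally uniform
convergence. Weak convergence in a separable metric space can be realized as
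almost sure convergence (Skorokhod's theorem, \cite[Theorem 4.30]{Ka02}). This
gives \textbf{C} with $\nu_n(u)=u$.

It remains to identify $\Pb^*$. Weighting by
$\exp\{W^H(u_*)-u_*^{2H}/2\}$ leaves $W^H$ Gaussian with the same covariance
and shifts its mean to
$$
\Ex\,W^H(u)W^H(u_*)=\tfrac12\bigl(u^{2H}+u_*^{2H}-|u-u_*|^{2H}\bigr).
$$
So under $\Pb^*$ the process $Z$ has the law of $Z(\cdot,u_*)$. The weak
convergence is proved. To obtain \eqref{power}, we show that the maximizer of
$Z$ is unique and that the variables $S^i(Z)$ have no atoms.

\subsection{GLRT and Wald test}

Let $\zeta=W^H(1)$ and
$r(u)=\Ex\,\zeta W^H(u)=\frac12(u^{2H}+1-|u-1|^{2H})$. We have $r(0)=0$ and
$r(u)\le u^H$, and $r$ is strictly increasing on $\mathbb R_+$ because $2H>1$.
The process $V=W^H-\zeta r$ is independent of $\zeta$. Condition on $V$, so
that $Z=Z^\zeta$, where
$$
Z^y(u)=\exp\bigl\{yr(u)+V(u)-\tfrac12u^{2H}\bigr\},\qquad y\in\mathbb R .
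$$
By the envelope for $Z$, every $Z^y$ decays faster than any power. As $\zeta$
has a density, a property which holds for at most countably many $y$ has
probability zero.

Let $y<y'$. The ratio $Z^{y'}/Z^y=e^{(y'-y)r}$ is strictly increasing. If $u$
maximizes $Z^y$ and $u'$ maximizes $Z^{y'}$, this ratio is at least as large at
$u'$ as at $u$, so $u\le u'$. The open intervals between the smallest and the
largest maximizer of $Z^y$ are thus disjoint for different $y$, and only
countably many are nonempty. Hence the maximizer of $Z$ is almost surely
unique.

If a given $v\ge0$ maximizes $Z$, then $W^H(v+s)-W^H(v)\le C_vs$ for
$0\le s\le1$. For any $m\geq1$ and $t\in(0,1)$, the probability of this is at
most
$$
\Pb\bigl\{t^{-jH}W^H(t^j)\le C_vt^{j(1-H)},\ j=1,\ldots,m\bigr\}.
$$
The variables on the left are standard normal, with correlations $r(s)/s^H$ for
$s\in\{t,\ldots,t^{m-1}\}$. These vanish as $t\to0$, since $r(s)=O(s)$. The
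bound therefore tends to $2^{-m}$, and $m$ is arbitrary. So $S^2(Z)$ has no
atoms.

Taking $v=0$, we also get $\sup Z>1$ almost surely. If $\sup Z^y>1$, the
supremum is attained at a point where $r>0$, and so $\sup Z^{y'}>\sup Z^y$.
Each value above $1$ is thus taken for at most one $y$, and $S^1(Z)$ has no
atoms.

\subsection{Bayes tests}

The integral $S^4(Z^y)$ is strictly increasing in $y$. If $S^3(Z^y)=k$, then
for $y'>y$
$$
\int_0^\infty(u-k)Z^{y'}(u)\dd u
=\int_0^\infty(u-k)\bigl[e^{(y'-y)r(u)}-e^{(y'-y)r(k)}\bigr]Z^y(u)\dd u>0,
$$
so $S^3(Z^y)$ is strictly increasing too. Hence $S^3(Z)$ and $S^4(Z)$ have no
atoms, and Theorem~\ref{T1} is proved.\qed

\section{Discontinuous intensity}

Now $\lambda(\vartheta,t)=\lambda(t-\vartheta)$, where the function
$\lambda(\cdot)$ on $[-b,\tau-\vartheta_1]$ has a jump at a point
$t_*\in(-\vartheta_1,\tau-b)$ and is Lipschitz on each side of it. This covers
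condition \textbf{\textit{S}} of \cite{DKY}, in which $\lambda$ is continuously
differentiable on each side (with bounded derivative, as the Taylor expansions
there require). Put
$$
\lambda_\pm=\lambda(t_*\pm),\qquad\rho=\frac{\lambda_-}{\lambda_+}\ne1,\qquad
\varphi_n=\frac1{n\lambda_+}.
$$
We take $\lambda(t_*)=\lambda_-$, which makes $Z_n$ c\`adl\`ag. Let $x$ be a
Poisson process of unit intensity and
$$
Z(u)=\exp\{x(u)\ln\rho-(\rho-1)u\},\qquad u\ge0 .
$$
Define $Z(u,u_*)$ by the same formula, with $x$ replaced by a Poisson process
of intensity $\rho$ on $[0,u_*)$ and $1$ on $[u_*,\infty)$.

\begin{theorem}
\label{T2}
For every $u_*\ge0$, under $\Pb_{\vartheta_{u_*}}$ the process $Z_n$ converges
weakly in $\mathscr D_0$ to $Z(\cdot,u_*)$. Each of the four tests, with any
threshold satisfying \eqref{tests}, belongs to $\mathcal K_\varepsilon$ and has
the limit power \eqref{power}.
\end{theorem}

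The second form of the limit powers given in \cite{DKY} is \eqref{forms} with
$Z$ replaced by $Z^\star(v)=Z(u_*+v,u_*)/Z(u_*,u_*)$, $v\ge-u_*$. It follows
from the identity $Z(u,u_*)=Z^\star(u-u_*)/Z^\star(-u_*)$.

We apply Proposition~\ref{P1} with
$$
H=\tfrac12,\qquad M(u)=(x(u)-u)\ln\rho,\qquad c_0=\rho-1-\ln\rho>0 .
$$

\subsection{Weak convergence}

Let $t_0=t_*+\vartheta_1$ and $\Lambda_n(t)=n\int_{t_0}^t\lambda_0(s)\dd s$.
Extend $x$ to a unit Poisson process on $\mathbb R$ with $x(0)=0$, and realize
the observations under the null hypothesis as
$$
N_n(t)=x(\Lambda_n(t))-x(\Lambda_n(0)),\qquad 0\le t\le\tau .
$$
The number of events in $I_u=(t_0,t_0+\varphi_nu]$ is then $x(A_n(u))$, where
$$
A_n(u)=\Lambda_n(t_0+\varphi_nu)=u+O(u^2/n).
$$
Here and below, $O(\cdot)$ is nonrandom and uniform in $u\le U_n$. Since
$U_n\le Cn$, we have $A_n(u)\le Cu$.

The function $g(s)=\ln\lambda(s)-\1_{\{s\le t_*\}}\ln\rho$ is continuous at
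$t_*$, hence Lipschitz. We can write
$$
\ell_u=\1_{I_u}\ln\rho+\gamma_u,\qquad
\gamma_u(t)=g(t-\vartheta_u)-g(t-\vartheta_1),
$$
and $|\gamma_u-\gamma_v|\le C|u-v|/n$. The function $e^{\ell_u}-1-\ell_u$
equals $c_0+O(u/n)$ on $I_u$ and $O(u^2/n^2)$ elsewhere. With
$G_n(u)=\int\gamma_u\dd\pi_n$, we obtain
\begin{equation}
\label{MK}
M_n(u)=M(A_n(u))+G_n(u),\qquad K_n(u)=c_0A_n(u)+O(u^2/n),
\end{equation}
and therefore
\begin{equation}
\label{key}
\ln Z_n(u)=\ln Z(A_n(u))+G_n(u)+O(u^2/n).
\end{equation}
The process $G_n$ is continuous, and $\Ex|G_n(u)-G_n(v)|^2\le C|u-v|^2/n$ by
\eqref{poi}. Lemma~\ref{L1} with $\alpha=1$ gives
\begin{equation}
\label{G}
\Ex\sup_{u\le T}|G_n(u)|\le CT/\sqrt n\le C\sqrt T,\qquad T\le U_n .
\end{equation}

Doob's inequality gives $\Ex\sup_{u\le T}|x(u)-u|\le2\sqrt T$. Together with
\eqref{MK} and \eqref{G}, this proves \textbf{A}.

By \eqref{MK}, there is $\delta>0$ such that $K_n(u)\ge c_0u/2$ whenever
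$\varphi_nu\le\delta$. Further, $K_n(u)/n$ is a continuous function of
$\vartheta=\vartheta_u$ alone. It is positive for $\vartheta>\vartheta_1$,
because $\lambda_0$ jumps at $t_0$ and $\lambda(\vartheta,\cdot)$ does not. By
compactness, $K_n(u)\ge cn\ge c'u$ when
$\vartheta_u\in[\vartheta_1+\delta,b]$. This proves \textbf{B}.

Let $\nu_n$ equal $A_n$ on $[0,n^{1/4}]$ and have slope one afterwards. Then
$\sup_u|\nu_n(u)-u|\le C/\sqrt n$, and \textbf{C} follows from \eqref{key}
and~\eqref{G}.

Finally, $Z(u_*)$ is the likelihood ratio of intensity $\rho$ against intensity
$1$ on $[0,u_*]$, and it is independent of the later increments of $x$. So
under $\Pb^*$ the process $Z$ has the law of $Z(\cdot,u_*)$. The weak
convergence is proved, and we turn to the maximizer and the atoms.

\subsection{GLRT and Wald test}

Let $\sigma_0=0$ and let $\sigma_1<\sigma_2<\cdots$ be the jump times of $x$ on
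$\mathbb R_+$. Between them $Z$ is strictly monotone, so its maximizers are
among the $\sigma_j$. Now $\ln\bar Z(\sigma_j)+(\rho-1)\sigma_j$ is nonrandom,
and $\sigma_j-\sigma_l$ has a density for $j\ne l$. Hence the values
$\bar Z(\sigma_j)$ are almost surely distinct, and the maximizer is unique. For
the same reason, the only possible atoms are $S^1(Z)=1$ and $S^2(Z)=0$. Both
correspond to the event $E$ that $0$ is the maximizer, which is impossible if
$\rho<1$.

Proposition~\ref{P1} thus gives \eqref{power} for $i=1,2$, except when $\rho>1$
and the threshold falls exactly on this atom. In that case, by \eqref{lecam},
it suffices to show that $\psi_n^i\to\1_{E^c}$ in probability. On $E^c$ this
follows from \eqref{stat}. On $E$ the maximizers of $Z_n$ tend to zero in
probability. It is therefore enough to prove that, with probability tending to
one,
\begin{equation}
\label{edge}
Z_n(u)<1\qquad\text{for all }\ 0<u\le\min(1,\sigma_1/2),
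\end{equation}
since a maximizer smaller than $\min(1,\sigma_1/2)$ must then be $0$.

For such $u$ we have $A_n(u)<\sigma_1$, and \eqref{key} becomes
$$
u^{-1}\ln Z_n(u)=-(\rho-1)+u^{-1}G_n(u)+O(1/n).
$$
The quotients
$q_\delta(t)=[g(t-\vartheta_1-\delta)-g(t-\vartheta_1)]/\delta$ are uniformly
bounded and, as $\delta\downarrow0$, converge for almost every $t$ to
$q_0(t)=-g'(t-\vartheta_1)$. Since $\gamma_u/u=\varphi_nq_{\varphi_nu}$,
$$
\Ex\sup_{0<u\le1}\frac{|G_n(u)|}u\le\varphi_n\|q_0\|_n
+2n\varphi_n\int_0^\tau\sup_{0<\delta\le\varphi_n}|q_\delta-q_0|\,
\lambda_0\dd t\longrightarrow0 .
$$
As $\rho>1$, this proves \eqref{edge}.

\subsection{Bayes tests}

Condition on $\sigma_2,\sigma_3,\ldots$, so that $\sigma_1$ is uniform on
$(0,\sigma_2)$. On $[0,\sigma_2)$ we have
$Z(u)=e^{-(\rho-1)u}\bigl[\rho-(\rho-1)\1_{\{u<\sigma_1\}}\bigr]$, and the rest
of the path does not depend on $\sigma_1$. For $w(u)=1$ or $w(u)=u-k$ this
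gives
$$
\int_0^\infty w(u)Z(u)\dd u
=\mathrm{const}-(\rho-1)\int_0^{\sigma_1}w(u)e^{-(\rho-1)u}\dd u .
$$
As a function of $\sigma_1$, the right side takes each value at most twice. The
first choice of $w$ shows that $S^4(Z)$ has no atoms, and the second that
$\Pb\{S^3(Z)=k\}=0$ for every $k$. Proposition~\ref{P1} now gives \eqref{power}
for $i=3,4$, and Theorem~\ref{T2} is proved.\qed

\end{document}
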